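\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\I}{\mathbf{I}_3}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sk}[1]{\left[#1\right]_{\times}}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\begin{document}

\title{Stochastic Attitude Filtering on SO(3) under Unknown Nonanticipating Noise Covariance: Gyro Bias Recovery and Its Minimax Rate from Three Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic attitude filters of Hashim, Brown and McIsaac tolerate an unknown gyro bias and an unknown noise covariance. Their analysis uses exact vector measurements and shows that the errors are semi-globally ultimately bounded. This paper gives a filter whose bias error converges to zero, in mean square and almost surely, from every initial attitude. The measured angular velocity is assumed bounded, the gyro noise covariance may be any bounded nonanticipating process, and the vector measurements carry independent white noise. With three independent reference directions, whose measurements may have unknown constant offsets, the mean square bias error is $O(t^{-1/4})$. No estimator has a better worst-case rate over this class of covariances, although exact vector measurements allow the rate $t^{-1}$. The reason is that a fluctuating covariance can imitate a bias, because rotations do not commute. With two directions and no offsets, the filter achieves $O(t^{-1/6})$. It also recovers the time average of the covariance, and its ultimate attitude error bound does not depend on the gyro bias.
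\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} orientation of a rigid body is usually inferred from a gyroscope and from body-frame measurements of known directions. The directions alone determine it through Wahba's problem \cite{wahba}, which can be solved by singular value decomposition (SVD) \cite{markley}. This static solution inherits all of the measurement noise. A gyroscope allows the noise to be averaged over time, but it brings a bias and a noise of its own.

Gaussian filters, surveyed in \cite{crassidis}, combine the two sensors by linearization and require a noise model. For a class of invariant filters, Barrau and Bonnabel \cite{barrau} proved that the distribution of the attitude error converges. Recent variants estimate the process noise from the innovations \cite{diker}.

Nonlinear deterministic observers come with guarantees for large initial errors. The complementary filter \cite{mahony} recovers attitude and gyro bias almost globally. Global convergence is possible if the observer leaves the group \cite{batista} or jumps \cite{berkane}. Biased vector measurements are treated under excitation conditions in \cite{grip,martin}, and scalar measurements in \cite{melis}. These convergence results concern noise-free sensors.

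The closest work is that of Hashim, Brown and McIsaac \cite{source}. They model the gyro noise by a Brownian motion with unknown time-varying covariance. Their theorems state that the errors in attitude, bias and covariance bound are semi-globally uniformly ultimately bounded in mean square. Later designs use the vector measurements directly \cite{explicit}, impose prescribed performance on the attitude error \cite{systematic}, or add neural adaptation \cite{neural}. The stability proofs in \cite{source,systematic} take the vector measurements to be exact and do not show that the bias error tends to zero. Galante \cite{galante} studied stochastic stability and stationary error statistics of related observers.

Two questions therefore remain when both sensors are noisy and the covariance is unknown: 1) whether the gyro bias can be recovered exactly, and 2) how fast. This paper addresses them for bounded measured angular velocity and bounded nonanticipating covariance, that is, a covariance that may depend on the past motion and gyro noise.
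\begin{enumerate}
\item A filter is given whose errors in the bias and in the averaged covariance tend to zero from every initial attitude, without an excitation condition. The mean square rate is $t^{-1/4}$ with three independent directions, even with constant offsets, and $t^{-1/6}$ with two directions and no offsets (Theorem \ref{thm:upper}).
\item For three directions, $t^{-1/4}$ is the minimax rate for the bias over this class (Theorem \ref{thm:lower}).
\item The ultimate attitude error bound is free of the gyro bias. Without offsets, and with a gain matched to the noise levels, it is minimax up to a factor that depends only on the reference vectors.
\end{enumerate}
To the best of my knowledge, the rate $t^{-1/4}$ and the obstruction behind it are new.

Several tools are borrowed. Filtering in a linear space and then projecting onto the group follows \cite{batista}. Local averages of the observations, with a lag between regressor and increment, come from the statistics of diffusions \cite{gloter,favetto}; see also \cite{kutoyants}. The obstruction is a stochastic relative of coning drift \cite{goodman}. Its proof matches expected iterated integrals as in \cite{lyons}, uses ordered cumulants in the spirit of \cite{kampen}, and adapts the filter perturbation argument of \cite{legland}.

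Section II fixes the notation and Section III states the problem. Section IV presents the filter, its analysis and the lower bounds. Section V illustrates the obstruction, and Section VI concludes. Three lemmas are proved in the appendices.

\section{Mathematical Notation}

The Euclidean and Frobenius norms are written $\nrm{\cdot}$, with inner product $\langle\cdot,\cdot\rangle$. The $L^p$ norm of a random variable is $\nrm{\cdot}_p$. The standard basis of $\mathbb{R}^3$ is $e_1,e_2,e_3$, and $\sk{x}y=x\times y$. For $A\in\mathbb{R}^{3\times3}$, define $\Upsilon(A)\in\mathbb{R}^3$ by $\sk{\Upsilon(A)}=\frac12(A-A^\top)$, so that $\nrm{\Upsilon(A)}\le\nrm{A}/\sqrt2$. The normalized Euclidean distance on the rotation group $\SO$ is
\[
\nrm{R}_I=\tfrac14\Tr(\I-R)\in[0,1],\qquad \nrm{R_1-R_2}^2=8\nrm{R_1^\top R_2}_I .
\]

For a smooth function $g$ on $\SO$, let $J_ig(x)=\frac{d}{ds}g(e^{s\sk{e_i}}x)|_{s=0}$. Then
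\begin{equation}
J_1J_2-J_2J_1=-J_3\quad\text{and cyclically}.\label{eq:comm}
\end{equation}
The Laplacian $\Delta=\sum_iJ_i^2$ commutes with each $J_i$, and so does the Brownian semigroup $e^{t\Delta/2}$. Let $\nrm{g}_*$ be the largest supremum norm of $J_{i_1}\cdots J_{i_p}g$ over $0\le p\le12$. The integral $\int g\,dx$ refers to the Haar probability measure, and $\osc g=\sup g-\inf g$. Repeated indices $i,j,l$ are summed from $1$ to $3$. The constants $c,C>0$ may change from line to line.

\section{Stochastic Formulation of the Problem}

Let $R\in\SO$ be the attitude, $\Omega_m$ the measured angular velocity and $b$ the constant gyro bias. Let $\beta$ be a Brownian motion in $\mathbb{R}^3$ with respect to a filtration $(\mathcal F_t)$. The stochastic kinematics of \cite{source} are
\begin{equation}
dR=R\sk{(\Omega_m-b)\,dt-\circ\,dN},\qquad N_t=\int_0^tQ\,d\beta .\label{eq:R}
\end{equation}
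The Stratonovich interpretation keeps $R$ on the group. With $X=R^\top$ and $\Sigma=QQ^\top$, the Ito form is
\begin{equation}
dX=\mathcal AX\,dt+\sk{dN}X,\qquad
\mathcal A=\sk{b-\Omega_m}+\tfrac12\bigl(\Sigma-\Tr(\Sigma)\I\bigr).\label{eq:X}
\end{equation}
The columns of $V\in\mathbb{R}^{3\times n}$ are the known, weighted reference vectors, scaled so that $\nrm V=1$. Their integrated body-frame measurements satisfy
\begin{equation}
dZ=(XV+B)\,dt+\varepsilon\,dW.\label{eq:Z}
\end{equation}
Here $B$ is an unknown constant offset, $\varepsilon\ge0$, and $W$ is a standard $3\times n$ Brownian motion independent of $(\mathcal F_t)$.

\begin{assum}\label{as:1}
The processes $Q$ and $\Omega_m$ are progressively measurable for $(\mathcal F_t)$. For some constants $\sigma$ and $\Gamma$, which the filter need not know, $\Tr\Sigma_t\le\sigma$ and $\nrm b,\nrm B,\nrm{\Omega_m(t)}\le\Gamma$.
\end{assum}

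\begin{assum}\label{as:2}
The rank $r$ of $V$ is $2$ or $3$. If $r=2$, then $B=0$.
\end{assum}

The proofs in \cite{source} concern the case in which $Q$ is deterministic and diagonal, $\varepsilon=0$ and $B=0$. Write $\tilde R=R^\top\hat R$, $\tilde b=b-\hat b$ and $\bar\Sigma_t=t^{-1}\int_0^t\Sigma_s\,ds$.

\begin{defn}
For fixed $V,\varepsilon,\sigma,\Gamma$, the minimax bias risk is $\mathcal R(t)=\inf\sup\E\nrm{\tilde b}^2$. The infimum is over all estimates based on $\Omega_m$ and $Z$ up to time $t$. The supremum is over all systems satisfying Assumptions \ref{as:1} and \ref{as:2}.
\end{defn}

Let $\mu$ be the smallest eigenvalue of $\I-VV^\top$. It is positive because $r\ge2$.

\begin{lem}\label{lem:wahba}
If $\hat R\in\SO$ minimizes $\nrm{\hat R^\top V-\hat V}$ for a given $\hat V\in\mathbb{R}^{3\times n}$, then $\nrm{\tilde R}_I\le\nrm{XV-\hat V}^2/\mu$.
\end{lem}
\begin{proof}
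Let $u$ be a unit axis of $R\hat R^\top$. Then
\[
\nrm{(R-\hat R)^\top V}^2=4\nrm{\tilde R}_I\,u^\top(\I-VV^\top)u\ge4\mu\nrm{\tilde R}_I .
\]
By minimality and the triangle inequality, the left side is at most $4\nrm{XV-\hat V}^2$.
\end{proof}

\section{A Stochastic Complementary Filter on $\SO$}

\subsection{Attitude Filter for a Given Bias Estimate}

Fix a gain $k_1>0$ and any initial matrix $\hat V_0$. Given a causal bias estimate $\hat b$, set
\begin{equation}
d\hat V=-\sk{\Omega_m-\hat b}\hat V\,dt+k_1(dZ-\hat V\,dt),\qquad
\hat R\in\arg\min_{U\in\SO}\nrm{U^\top V-\hat V}.\label{eq:att}
\end{equation}
The minimizer is computed by SVD \cite{markley}. Define
\begin{equation}
\delta=\frac{\sigma}{k_1}+3nk_1\varepsilon^2+2\Bigl(\nrm B+\frac{\sigma}{2k_1}\Bigr)^2 .\label{eq:delta}
\end{equation}

\begin{lem}\label{lem:att}
For every initial attitude,
\[
\mu\,\E\nrm{\tilde R(t)}_I\le(1+\nrm{\hat V_0})^2e^{-k_1t}+\delta
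+\frac2{k_1}\int_0^te^{-k_1(t-s)}\E\nrm{\tilde b(s)}^2ds .
\]
\end{lem}
\begin{proof}
The error $\mathcal E=XV-\hat V$ satisfies
\begin{align*}
d\mathcal E={}&-\bigl(\sk{\Omega_m-\hat b}+k_1\I\bigr)\mathcal E\,dt-k_1B\,dt
+\bigl([\tilde b]_\times+\tfrac12(\Sigma-\Tr(\Sigma)\I)\bigr)XV\,dt\\
&+\sk{dN}XV-k_1\varepsilon\,dW .
\end{align*}
The matrix $\Sigma-\Tr(\Sigma)\I$ has operator norm at most $\sigma$. Hence the Ito drift of $\nrm{\mathcal E}^2$ is at most
\[
-2k_1\nrm{\mathcal E}^2+2\nrm{\mathcal E}\bigl(\nrm{\tilde b}+k_1\nrm B+\tfrac\sigma2\bigr)+\sigma+3nk_1^2\varepsilon^2
\le-k_1\nrm{\mathcal E}^2+k_1\delta+\tfrac2{k_1}\nrm{\tilde b}^2 .
\]
Apply this to $e^{k_1t}\nrm{\mathcal E}^2$, localize, and use Fatou's lemma and Lemma \ref{lem:wahba}.
\end{proof}

\subsection{Estimation of the Bias and the Covariance}

By \eqref{eq:X},
\begin{equation}
\int_0^tdX\,X^\top=\int_0^t\mathcal A\,ds+\sk{N_t}.\label{eq:key}
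\end{equation}
The skew part of this matrix contains the bias, and the symmetric part contains the covariance. The design below approximates the left side from the noisy data.

Choose the inertial axes so that $e_1,\dots,e_r$ span the range of $V$, and choose $P$ with $VP=[e_1,\dots,e_r]$. For $\gamma\in(0,1]$, let
\[
t_0=0,\qquad t_{m+1}=t_m+h_m,\qquad h_m=(1+t_m)^{-\gamma}.
\]
Let $Y_m$ be the $3\times3$ matrix whose first $r$ columns are $h_m^{-1}(Z_{t_{m+1}}-Z_{t_m})P$. If $r=2$, its third column is the cross product of the first two. For $t_M\le t<t_{M+1}$ with $M\ge3$, set
\begin{align}
\hat A&=\frac1{t_M}\Bigl(\sum_{m=0}^{M-3}(Y_{m+2}-Y_{m+1})Y_m^\top+\int_0^{t_M}\sk{\Omega_m}ds\Bigr),\label{eq:A}\\
\hat b&=\Upsilon(\hat A),\qquad \hat\Sigma=\hat A+\hat A^\top-\Tr(\hat A)\I .\label{eq:bhat}
\end{align}
Before $t_3$, set $\hat A=0$. The filter \eqref{eq:att}, \eqref{eq:A}, \eqref{eq:bhat} is recursive and has a state of fixed dimension.

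\begin{thm}\label{thm:upper}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and take $\gamma$ and $\nu$ from any applicable row of the following table.
\begin{center}
\begin{tabular}{l|c|c}
\hline
Case & $\gamma$ & $\nu$\\ \hline
$r=3$ & $1/4$ & $1/4$\\
$r=2$ & $1/6$ & $1/6$\\
$r=3$, with $Q$ and $\Omega_m$ deterministic & $1/5$ & $2/5$\\
$\varepsilon=0$ & $1$ & $1$\\ \hline
\end{tabular}
\end{center}
Then, for every initial attitude and all $t\ge1$,
\begin{align}
\E\nrm{\tilde b(t)}^2+\E\nrm{\hat\Sigma(t)-\bar\Sigma_t}^2&\le Ct^{-\nu},\label{eq:up1}\\
\E\nrm{\tilde R(t)}_I&\le\frac{(1+\nrm{\hat V_0})^2e^{-k_1t}+\delta}{\mu}+Ct^{-\nu},\label{eq:up2}
\end{align}
where $C$ depends only on $V,P,\varepsilon,\sigma,\Gamma$ and $k_1$. Moreover, $\hat b\to b$ and $\hat\Sigma-\bar\Sigma\to0$ almost surely.
\end{thm}

\begin{proof}
Fix $p\ge2$ and first take $t=t_M$. Note that $h_{m+1}\le h_m\le\min(1,2h_{m+1})$, and that $t_m$ is of order $m^{1/(1+\gamma)}$. The coefficients of \eqref{eq:X} are bounded, so $\nrm{X_s-X_u}_{2p}\le C|s-u|^{1/2}$.

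Let $\bar X_m$ be the average of $X$ over the block $[t_m,t_{m+1}]$. Then
\[
Y_m=U_m+\zeta_m,\qquad U_m=\bar X_m+B_0+\rho_m ,
\]
where $U_m$ is the conditional mean of $Y_m$ given the attitude path. If $r=3$, then $B_0=BP$ and $\rho_m=0$. If $r=2$, then $B_0=0$ and only the third column of $\rho_m$ is nonzero. In terms of the columns $x_i$ of $X$, that column is minus the block average of $(x_1-\bar x_1)\times(x_2-\bar x_2)$. The cross product of the two noise columns has mean zero, since their cross-covariance is a multiple of $\I$. In both cases $U_m$ is bounded, and
\[
\nrm{\rho_m}_{2p}\le Ch_m,\qquad \nrm{\zeta_m}_{2p}\le Ch_m^{-(4-r)/2}.
\]
Given the attitude path, the $\zeta_m$ are independent and centered.

\emph{Measurement noise.} The terms of \eqref{eq:A} that contain $\zeta$ are $(U_{m+2}-U_{m+1})\zeta_m^\top$, $\zeta_{m+2}Y_m^\top$ and $-\zeta_{m+1}Y_m^\top$. Given the attitude path, each of these is a martingale difference sequence. By the inequalities of Burkholder and Minkowski, their total has $L^p$ norm at most
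\begin{equation}
C\Bigl(\sum_{m<M}h_m^{-(8-2r)}\Bigr)^{1/2}\le Ct^{(1+(9-2r)\gamma)/2}.\label{eq:noise}
\end{equation}
These terms vanish when $\varepsilon=0$.

\emph{Offsets and cross products.} The remaining sum equals $\sum(\bar X_{m+2}-\bar X_{m+1})\bar X_m^\top$ plus
\[
\sum(U_{m+2}-U_{m+1})B_0^\top+\sum(U_{m+2}-U_{m+1})\rho_m^\top+\sum(\rho_{m+2}-\rho_{m+1})\bar X_m^\top .
\]
The first of these three sums telescopes and is bounded. In the second, each term is $O(h_m^{3/2})$ in $L^p$. After summation by parts, the same holds for the third, up to bounded end terms. Together they are $O(t^{1-\gamma/2})$.

\emph{Main term.} We have $\bar X_{m+2}-\bar X_{m+1}=\int\vartheta_m\,dX$. The function $\vartheta_m$ rises linearly from $0$ to $1$ on block $m+1$, falls linearly to $0$ on block $m+2$, and vanishes elsewhere. Therefore
\[
\sum_{m=0}^{M-3}(\bar X_{m+2}-\bar X_{m+1})\bar X_m^\top=\int_0^tdX\,H^\top,\qquad
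H_s=\sum_{m=0}^{M-3}\vartheta_m(s)\bar X_m .
\]
The process $H$ is bounded and adapted. On block $m$, for $2\le m\le M-2$, it is a convex combination of $\bar X_{m-1}$ and $\bar X_{m-2}$, so $\nrm{H_s-X_s}_p\le Ch_m^{1/2}$. Thus $\int dX\,(H-X)^\top$ has a martingale part of order $t^{1/2}$ and a drift part of order $t^{1-\gamma/2}$. Combining these bounds with \eqref{eq:key} and $\nrm{N_t}_p\le Ct^{1/2}$ gives
\begin{equation}
\bigl\lVert\hat A-\sk b-\tfrac12(\bar\Sigma_t-\Tr(\bar\Sigma_t)\I)\bigr\rVert_p
\le C\bigl(t^{-\gamma/2}+t^{((9-2r)\gamma-1)/2}\bigr),\label{eq:Lp}
\end{equation}
without the last term if $\varepsilon=0$. This is $O(t^{-\nu/2})$ in the first, second and fourth rows of the table.

In the third row $\rho_m=0$, so only the drift part needs a better bound. Its contribution from an interior block $m$ is $\int\mathcal A_s(X_sH_s^\top-\I)\,ds$ with $\mathcal A$ deterministic. For $u\le s$, the matrix $X_sX_u^\top$ depends only on the increments of $\beta$ on $[u,s]$ and has mean $\I+O(s-u)$. The block contributions are therefore bounded by $Ch_m$, have means $O(h_m^2)$, and are independent within each residue class of $m$ modulo $3$. Their sum is $O(t^{1-\gamma}+t^{1/2})$ in $L^p$. For $\gamma=1/5$, the left side of \eqref{eq:Lp} is then $O(t^{-1/5})$.

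Between updates, $\bar\Sigma_t$ changes by $O(1/t)$. Taking $p=2$ proves \eqref{eq:up1}, and Lemma \ref{lem:att} gives \eqref{eq:up2}. Taking $p$ large, Markov's inequality and the Borel--Cantelli lemma along $(t_M)$ give almost sure convergence.
\end{proof}

\subsection{Optimality}

\begin{thm}\label{thm:lower}
Let $\varepsilon,\sigma,\Gamma>0$. The following lower bounds hold even if it is known that $\Omega_m\equiv0$, $B=0$ and $R(0)=\I$.
\begin{enumerate}
\item There is $c>0$ such that $\mathcal R(t)\ge ct^{-1/4}$ for all large $t$. Hence, for $r=3$ and large $t$,
\[
ct^{-1/4}\le\mathcal R(t)\le Ct^{-1/4}.
\]
\item For $b=0$, $Q=\sqrt{\sigma/3}\,\I$ and $t\ge\varepsilon/\sqrt\sigma$, every causal attitude estimate satisfies
\[
\E\nrm{\tilde R(t)}_I\ge\tfrac1{16}\min\{\varepsilon\sqrt\sigma,\tfrac1{32}\}.
\]
\end{enumerate}
\end{thm}

For part 1, rescale time so that $\sigma=6$. This changes $\varepsilon$, $\Gamma$ and $b$ by fixed factors. Two systems will be compared. The \emph{reference} system, marked by a prime, has zero bias and $Q=\I$. Thus $X'$ is Brownian motion on $\SO$.

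The \emph{alternative} system has a small bias $b$. Let $h=\eta^2$ be the reciprocal of a large integer. Divide $[0,1)$ into slots $[mh,(m+1)h)$, and put $\xi_m=(\beta_{(m+1)h}-\beta_{mh})/\eta$. Let $\xi_{-1},\xi_{-2}$ be further independent standard Gaussian vectors, included in $\mathcal F_0$. For a function $F$ on $\mathbb{R}^3$ with symmetric matrix values and $\nrm F\le1/6$, use on slot $m$
\begin{equation}
\Sigma_m=\I+2F(\xi_{m-1})-F(\xi_{m-2}),\qquad Q_m=\Sigma_m^{1/2}.\label{eq:alt}
\end{equation}
Repeat this construction independently on each later unit interval. The resulting $Q$ satisfies Assumption \ref{as:1}. Define
\[
\bar F=\E F(\xi_0),\qquad \lambda^l_{ij}=\E\bigl[(Q_0\xi_0)_lF_{ij}(\xi_0)\bigr],\qquad
\mathcal G=b_iJ_i+\tfrac12\bar F_{ij}J_iJ_j+\tfrac\eta2\lambda^l_{ij}J_lJ_iJ_j .
\]
Let $\tau_m(u)\in[0,1]$ be the fraction of slot $m$ that precedes time $u$, with $\tau_m=0$ for $m<0$. Then
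\begin{equation}
\E\bigl[(N_u)_lF_{ij}(\xi_m)\bigr]=\eta\,\tau_m(u)\lambda^l_{ij}.\label{eq:corr}
\end{equation}
Indeed, earlier slots contribute nothing by independence, and later slots contribute nothing by the martingale property. Within slot $m$, the Brownian increment has conditional mean $\eta\tau_m(u)\xi_m$ given $\xi_m$. For the same reasons, \eqref{eq:corr} holds for $N_u-N_s$ conditionally on $\mathcal F_s$ when $0\le s\le\min\{u,(m-2)h\}$.

The first lemma chooses $F$ so that its effect cancels that of the bias. All constants below are independent of $\eta$.

\begin{lem}\label{lem:match}
For every small $\eta$, one can choose $F$ and $b$ such that, for all smooth $g$ and $50\le m<1/h$,
\begin{gather}
c\eta\le\nrm b\le C\eta,\qquad \nrm{\bar F}\le C\eta,\qquad |\mathcal Gg|\le Ch\nrm g_*,\label{eq:m1}\\
\bigl|\E\bigl[g(X_{(m+1)h})-(e^{h\Delta/2}g)(X_{mh})\mid\mathcal F_{(m-50)h}\bigr]\bigr|\le Ch^3\nrm g_* .\label{eq:m2}
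\end{gather}
\end{lem}

Let $\mathbb W$ be the law of $\varepsilon W$ on $[0,1]$. Given the path $X$, the measurement on $[0,1]$ has density
\[
L(X)=\exp\Bigl(\varepsilon^{-2}\int_0^1\langle X_sV,dZ_s\rangle-\tfrac12\varepsilon^{-2}\Bigr)
\]
with respect to $\mathbb W$. Define $\Lambda f(x)=\E[L(X)f(X_1)\mid X_0=x]$, where the expectation is over $X$ with $Z$ held fixed. Define $\Lambda'$ in the same way from $X'$.

\begin{lem}\label{lem:unit}
With the choice in Lemma \ref{lem:match}, for every $p<\infty$, every $x$ and every smooth $f$,
\[
\nrm{(\Lambda-\Lambda')f(x)}_{L^p(\mathbb W)}\le C_ph^2\nrm f_* .
\]
\end{lem}

\begin{lem}\label{lem:KL}
With the same choice, for every integer $T\ge1$, the law of $Z$ on $[0,T]$ under the alternative system has relative entropy at most $CTh^4$ with respect to its law under the reference system.
\end{lem}

These lemmas are proved in Appendices A, B and C.

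\begin{proof}[Proof of Theorem \ref{thm:lower}]
1) Let $T=\lceil t\rceil$ and $1/h=\lceil(2CT)^{1/4}\rceil$, with $C$ from Lemma \ref{lem:KL}. For large $t$ the lemmas apply and $\nrm b\le\Gamma$. The relative entropy is at most $1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. Under one of the two systems, any estimate therefore misses the bias by at least $\nrm b/2$ with probability at least $1/4$. Hence
\[
\mathcal R(t)\ge\nrm b^2/16\ge ch\ge ct^{-1/4}.
\]
The upper bound is \eqref{eq:up1}.

2) Let $a=\min\{\varepsilon\sqrt\sigma,1/32\}$, $s=t-a/\sigma$, $U_u=X_uX_s^\top$ and $N^*=N_t-N_s$. Since $\E U_u=e^{-\sigma(u-s)/3}\I$, we have $\E\nrm{U_u-\I}^2\le2\sigma(u-s)$. In the identity
\[
U_t-\I-\sk{N^*}=\int_s^t\sk{dN}(U-\I)-\frac\sigma3\int_s^tU\,du ,
\]
each term on the right has $L^2$ norm at most $a$. Thus $\nrm{\Upsilon(U_t)-N^*}_2\le\sqrt2a\le\sqrt a/4$.

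If $X$ were frozen in \eqref{eq:Z} after time $s$, the data $(X_s,Z_{[0,t]})$ would be independent of $N^*$. Their mutual information with $N^*$ is therefore at most the relative entropy with respect to the frozen model. This is at most
\[
\frac1{2\varepsilon^2}\int_s^t\E\nrm{U_u-\I}^2du\le\frac{a^2}{2\sigma\varepsilon^2}\le\frac12 .
\]
The vector $N^*$ is Gaussian with covariance $a\I/3$. By the Gaussian rate distortion bound \cite{cover}, data with mutual information $\mathcal I$ cannot estimate it with mean square error below $ae^{-2\mathcal I/3}$. Apply this to $\hat N=\Upsilon(\hat R^\top X_s^\top)$, which satisfies $\nrm{\Upsilon(U_t)-\hat N}^2\le4\nrm{\tilde R}_I$. The result is
\[
2\bigl(\E\nrm{\tilde R}_I\bigr)^{1/2}\ge(e^{-1/6}-\tfrac14)\sqrt a\ge\tfrac12\sqrt a .\qedhere
\]
\end{proof}

\subsection{Convergence vs Ultimate Boundedness}

In the notation of \cite{source}, the ultimate bound obtained there for $\E\nrm{\tilde b}^2$ is $2\gamma_1c_2/\underline\lambda(\mathcal H)$, where $c_2\ge k_b\nrm b^2/2$ and $\underline\lambda(\mathcal H)\le\gamma_1k_b$. For every tuning it is at least $\nrm b^2$, the error of the estimate $\hat b=0$. The present filter has the following advantages.
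\begin{enumerate}
\item Its bias error tends to zero. With the exact vector measurements used in the proofs of \cite{source}, the mean square rate is $1/t$.
\item No initial attitude is excluded, and vector measurement noise is part of the analysis. For $r=3$, so are the offsets.
\item Its ultimate attitude bound $\delta/\mu$ does not involve $b$. For $B=0$ and $k_1=\sqrt\sigma/\varepsilon$, we have $\delta=(1+3n)\varepsilon\sqrt\sigma+\varepsilon^2\sigma/2$. Since $\nrm{\tilde R}_I\le1$, this matches Theorem \ref{thm:lower} up to a factor depending only on $n$ and $\mu$.
\end{enumerate}
The results have the following limits.
\begin{enumerate}
\item They concern the white noise model \eqref{eq:R} with $\Omega_m$ bounded, a bound that \cite{source} does not impose. The filter estimates the time average of the covariance and not its supremum.
\item The bias lower bound uses a non-diagonal covariance that depends on past gyro noise. For deterministic covariances, the exponent $2/5$ is not claimed to be optimal.
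\item For $r=2$, the optimal exponent is only located between $1/6$ and $1/4$.
\end{enumerate}

\section{Illustrative Example}

A short calculation, given here in place of simulations, shows how a covariance can imitate a bias. To leading order in a small parameter $\kappa$, the construction in Appendix A has
\[
\lambda^l_{ij}=\kappa\bigl(\delta_{l3}\delta_{ij}-\tfrac12(\delta_{li}\delta_{j3}+\delta_{lj}\delta_{i3})\bigr),
\]
where $\delta_{ij}$ is the Kronecker symbol. For this tensor, \eqref{eq:comm} gives
\[
\lambda^l_{ij}J_lJ_iJ_j=\tfrac\kappa2\bigl(\Delta J_3-J_iJ_3J_i\bigr)=-\tfrac\kappa2J_3 .
\]
The expression would vanish if the $J_i$ commuted. On $\SO$ it is a steady rotation, which cancels the bias $b=\kappa\sqrt h\,e_3/4$ in $\mathcal G$. A bias of order $\sqrt h$ can thus be hidden at time scales longer than $h$. By Lemma \ref{lem:KL}, exposing it through the measurement noise takes a time of order at least $h^{-4}$.

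\section{Conclusion}

For bounded measured angular velocity and an unknown, bounded, nonanticipating noise covariance, a recursive filter recovers the gyro bias from noisy vector measurements and from any initial attitude. With three independent directions, its mean square rate $t^{-1/4}$ is minimax over this class. The sharp exponents for two directions and for deterministic covariances are left open.

\section*{Appendix A\\ Proof of Lemma \ref{lem:match}}

\emph{Step 1: Expansion.} Let $\mathbb A$ be the algebra of real polynomials in noncommuting letters $D_1,D_2,D_3$, in which words of length at least six are set to zero. An element of $\mathbb A$ defines a differential operator through $D_i=\eta J_i$.

Put $w=\eta b$ and suppose $\nrm w\le1$. On slot $m$, the process $X$ is driven by $\eta$ times the path $w\tau+Q_m\bar\beta_m(\tau)$, $0\le\tau\le1$. Here $\bar\beta_m$ is a standard Brownian motion with $\bar\beta_m(1)=\xi_m$. Let $S_m\in\mathbb A$ be the signature of this path. That is, the coefficient of $D_{i_1}\cdots D_{i_p}$ is the iterated Stratonovich integral with $i_1$ integrated first. The sequence $(S_m)$ is stationary, and its law depends on $(w,F)$ but not on $\eta$.

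Signatures multiply under concatenation. The Stratonovich--Taylor formula \cite[Ch.~5]{kloeden} therefore gives, for $m\le51$,
\begin{equation}
g(X_{mh})=(S_0\cdots S_{m-1}g)(X_0)+O(\eta^6).\label{eq:taylor}
\end{equation}
The remainder consists of six-fold iterated integrals. It is bounded in $L^1$, conditionally on $\mathcal F_0$, in terms of the derivatives of $g$ of order at most eight.

\emph{Step 2: A deterministic one-step factor.} Put $M_m=\E[S_0\cdots S_{m-1}\mid\mathcal F_0]$ and $s_m=S_m-1$. Expand
\[
M_{m+1}-M_m=\E[S_0\cdots S_{m-1}s_m\mid\mathcal F_0]
\]
into ordered products of the $s_k$. A nonzero product has at most five factors. In each product, separate the maximal final run of indices whose consecutive gaps are at most two. This run starts at $m-k$ for some $0\le k\le8$. It depends only on the Brownian increments in slots $m-k-2$ and later, whereas the other factors have indices at most $m-k-3$. By independence,
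\begin{equation}
M_{m+1}=M_m+\sum_{k=0}^8M_{m-k-2}\,c_k\qquad(m\ge10).\label{eq:rec}
\end{equation}
Here $c_k$ is the sum of the expectations of the runs from $m-k$ to $m$. It is deterministic, does not depend on $m$, and has no constant term.

The equation $K=1+\sum_kK^{-k-2}c_k$ can thus be solved degree by degree. Its solution $K\in\mathbb A$ is a polynomial in the $c_k$. We claim that $M_{m+1}-M_mK$ contains only words longer than $d$ when $m\ge10d$. This is clear for $d=0$. If it holds for $d$ and $m\ge10(d+1)$, then $M_{m-k-2}=M_mK^{-k-2}$ up to words longer than $d$. Substitution in \eqref{eq:rec} proves it for $d+1$. Taking $d=5$ gives
\begin{equation}
M_{51}=M_{50}K.\label{eq:K}
\end{equation}
For $w=0$ and $F=0$, the $S_m$ are independent, and $K$ equals $K_0=\E S_0=\exp(\frac12D_iD_i)$.

\emph{Step 3: Matching $K$ with $K_0$.} Use $D_1D_2-D_2D_1=-\eta D_3$ and its cyclic versions, in a fixed order, to rewrite each word as a combination of monomials $D_1^{\alpha_1}D_2^{\alpha_2}D_3^{\alpha_3}$. Then replace each monomial by $z^\alpha$, with $z\in\mathbb{R}^3$. Call the resulting linear map $\Pi_\eta$. A word of length $p$ contributes a multiple of $\eta^{p-d}$ in degree $d\ge1$, and $\Pi_0$ simply makes the letters commute. We will solve
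\begin{equation}
\Pi_\eta(K-K_0)=0.\label{eq:solve}
\end{equation}

Let $\xi$ be standard Gaussian. The Taylor coefficients of $z\mapsto\E F(\xi+z)$ are, up to factorials, the expectations of $F$ against the Hermite polynomials. These functionals are linearly independent on bounded functions, so finitely many of them can be prescribed. Choose bounded symmetric $F_\alpha$, for $2\le|\alpha|\le5$, and $F_*$ such that
\begin{align*}
\tfrac12z^\top\E F_\alpha(\xi+z)\,z&=z^\alpha+O(\nrm z^6),\\
\E F_*(\xi+z)&=z_3\I-\tfrac12(ze_3^\top+e_3z^\top)+O(\nrm z^4).
\end{align*}
Note that $z^\top\E F_*(\xi+z)z=O(\nrm z^6)$ and $\E[\xi\Tr F_*(\xi)]=2e_3$. Set $F=\kappa F_*+\sum_\alpha\theta_\alpha F_\alpha$. Near the origin, $\nrm F\le1/6$ and $K$ is smooth in $(w,\theta,\kappa)$.

Let $\bar N_m=\sum_{0\le k<m}(w+Q_k\xi_k)$. The map $\Pi_0$ sends a signature to the exponential of the increment. Hence \eqref{eq:K} gives $\Pi_0K=\E e^{z\cdot\bar N_{51}}/\E e^{z\cdot\bar N_{50}}$ through degree five. At the origin, the exponential weight shifts the mean of each $\xi_k$ in the sum to $z$. Also, $Q_k$ has first variation $F(\xi_{k-1})-\frac12F(\xi_{k-2})$. The first variation of $\log\Pi_0K$ is therefore
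\[
w\cdot z+\tfrac12z^\top\E F(\xi+z)\,z=w\cdot z+\sum_\alpha\theta_\alpha z^\alpha
\quad\text{through degree five}.
\]
This is invertible as a map from $(w,\theta)$ to polynomials of degree at most five without constant term, and it does not involve $\kappa$. By the implicit function theorem, \eqref{eq:solve} has a smooth solution $(w,\theta)$ for small $(\kappa,\eta)$, and this solution is $O(\kappa^2+\eta)$.

For this solution, $K$ and $K_0$ define the same differential operator. Moreover, $e^{h\Delta/2}g=K_0g+O(h^3)$. By \eqref{eq:taylor}, the conditional expectation in \eqref{eq:m2} for $m=50$ equals
\[
\bigl(M_{51}g-M_{50}(Kg)\bigr)(X_0)+O(h^3\nrm g_*).
\]
By \eqref{eq:K}, only words of lengths six to ten survive in the first term, and their coefficients are bounded. This proves \eqref{eq:m2} for $m=50$. The same argument starts from any later slot.

\emph{Step 4: Size of the bias.} For $w=0$, the running signature $S$ has Ito drift $\frac12S\,\Sigma_{ij}D_iD_j$. Also, $\E M_m$ has no linear term, and $\E[(\bar N_{50})_l(\Sigma_{50})_{ij}]=\lambda^l_{ij}$ by \eqref{eq:corr}. Take expectations in \eqref{eq:K} and compare words of length at most three. Using smoothness in $w$, we obtain in general
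\begin{equation}
K-K_0=w_iD_i+\tfrac12\bar F_{ij}D_iD_j+\tfrac12\lambda^l_{ij}D_lD_iD_j+K_{\rm rem}.\label{eq:low}
\end{equation}
The remainder contains words of lengths two and three with coefficients $O(\nrm w)$, and words of lengths four and five with bounded coefficients.

The linear part of \eqref{eq:solve} gives $w=O(\eta)$. The quadratic part then gives $\bar F=O(\eta)$, and the linear part now gives $w=O(\eta^2)$. Substitute $D_i=\eta J_i$ in \eqref{eq:low} and divide by $\eta^2$. By \eqref{eq:solve}, $\mathcal G$ equals $\eta^2$ times a bounded combination of words of length at most five in the $J_i$. In particular, $|\mathcal Gg|\le Ch\nrm g_*$.

This identity for $\mathcal G$ uses only the relations \eqref{eq:comm}. It therefore remains true when $J_1,J_2,J_3$ are replaced by the quaternions $-\mathbf i/2,-\mathbf j/2,-\mathbf k/2$. For these, $A_{ij}J_iJ_j=-\frac14\Tr A$ whenever $A$ is symmetric. Taking imaginary parts gives $b_l=\frac\eta8\lambda^l_{ii}+O(\eta^2)$, that is,
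\[
b=\eta\bigl(\tfrac\kappa4e_3+O(\kappa^2+\eta)\bigr).
\]
Fix $\kappa>0$ small. Then \eqref{eq:m1} holds for all small $\eta$. \hfill$\square$

\section*{Appendix B\\ Proof of Lemma \ref{lem:unit}}

Assume $\nrm f_*\le1$. Fix times $0<u_1<\dots<u_\ell<1$ and functions $\varphi_1,\dots,\varphi_\ell$, each an entry of $x\mapsto xV$. We first bound
\[
d=\E\Bigl[f(X_1)\prod_k\varphi_k(X_{u_k})\Bigr]-\E\Bigl[f(X'_1)\prod_k\varphi_k(X'_{u_k})\Bigr],
\]
where both processes start at $x$. In this appendix, constants in $O(\cdot)$ may grow like a fixed power of $\ell+1$. Put
\[
\Phi_t=\prod_{u_k\le t}\varphi_k(X_{u_k}),\qquad
g_t(y)=\E\Bigl[f(X_1')\prod_{u_k>t}\varphi_k(X'_{u_k})\Bigm|X'_t=y\Bigr].
\]
Since $\nrm{\varphi_k}_*\le1$ and the Brownian semigroup commutes with the $J_i$, the Leibniz rule gives $\nrm{g_t}_*\le(\ell+1)^{12}$. The process $\Phi_tg_t(X_t)$ is continuous, and Ito's formula yields
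\begin{equation}
d=\int_0^1\E\bigl[\Phi_t\,(\mathcal D_tg_t)(X_t)\bigr]dt,\qquad
\mathcal D_t=b_iJ_i+\tfrac12(\Sigma_t-\I)_{ij}J_iJ_j .\label{eq:duh}
\end{equation}

\emph{Regular slots.} Call slot $m$ regular if $m\ge50$ and slots $m-50,\dots,m$ contain no $u_k$. On such a slot, $\Phi_t$ is $\mathcal F_{(m-50)h}$-measurable and $g_{mh}=e^{h\Delta/2}g_{(m+1)h}$. By \eqref{eq:m2}, the slot contributes $O(h^3)$. All regular slots together contribute $O(h^2)$.

\emph{A general bound.} On any slot $m$, the matrix $\Sigma_m-\I$ has mean $O(\eta)$ and is independent of the path of $X$ up to $s=\max(m-2,0)h$. Replacing the later values of $X$ in the integrand by $X_s$ costs $O(\eta)$. Since $b=O(\eta)$, the integrand is $O(\eta)$. At most $51(\ell+1)$ slots are not regular, so $d=O(h^{3/2})$ always.

\emph{Separated times.} Suppose all gaps between $0,u_1,\dots,u_\ell,1$ exceed $60h$. We show that $d=O(h^2)$. The slots that are not regular then form disjoint windows, one at the start and one for each $u_k$.

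Let $u=u_k=(m+\tau)h$ with $0\le\tau<1$, and consider the window $[mh,(m+51)h]$. Put $s=(m-4)h$, $\varphi=\varphi_k$ and $g=g_u$. In the window, $g_t$ equals $\varphi g+O(h)$ before $u$ and $g+O(h)$ after $u$, together with its first two derivatives. For smooth $\psi$,
\[
\psi(X_t)=\psi(X_s)+(N_t-N_s)_lJ_l\psi(X_s)+O(h)
\]
in $L^2$ conditionally on $\mathcal F_s$. For $t$ in slot $m'$, put $\chi(v,t)=2\tau_{m'-1}(v)-\tau_{m'-2}(v)$, and note that $\chi(t,t)=1$ here. By \eqref{eq:corr}, the conditional expectation of $\Phi_t(\mathcal D_tg_t)(X_t)$ is, up to $O(h)$, the product of $\Phi_s$ and
\[
\begin{cases}
\mathcal G(\varphi g), & t<u,\\
\varphi\,\mathcal Gg+\frac\eta2\chi(u,t)\lambda^l_{ij}(J_l\varphi)(J_iJ_jg), & t>u,
\end{cases}
\]
evaluated at $X_s$. The terms with $\mathcal G$ are $O(h)$ by \eqref{eq:m1}. For $t>u$, the function $\chi(u,t)$ equals $1$, $2\tau-1$ and $-\tau$ on slots $m$, $m+1$ and $m+2$, and it vanishes afterwards. Its integral is
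\[
h\bigl[(1-\tau)+(2\tau-1)-\tau\bigr]=0 .
\]
This cancellation is the purpose of the weights $2$ and $-1$ in \eqref{eq:alt}. The window therefore contributes $O(h^2)$.

On the initial window $[0,50h]$, expand in the same way about $x$, without conditioning. The integrand is
\[
\mathcal Gg_0(x)+\tfrac\eta2(\chi(t,t)-1)\lambda^l_{ij}J_lJ_iJ_jg_0(x)+O(h).
\]
Now $\chi(t,t)$ equals $0$ on slot $0$, $2$ on slot $1$, and $1$ afterwards. This window also contributes $O(h^2)$, and so $d=O(h^2)$.

\emph{Summation.} Under $\mathbb W$, expand $L(X)$ in iterated Ito integrals of $Z/\varepsilon$. The term of order $\ell$ in $(\Lambda-\Lambda')f(x)$ has $(3n)^\ell$ kernels of the form $\varepsilon^{-\ell}d$, on a simplex of volume $1/\ell!$. The times that are not separated occupy a fraction $O(h)$ of this simplex. The squared $L^2$ norm of the term is therefore at most
\[
C(\ell+1)^C\,\frac{(3n/\varepsilon^2)^\ell}{\ell!}\,(h^4+h\cdot h^3).
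\]
By hypercontractivity \cite[Sec.~1.4]{nualart}, for $p\ge2$ the $L^p$ norm of a Wiener chaos of order $\ell$ is at most $(p-1)^{\ell/2}$ times its $L^2$ norm. Summing over $\ell$ proves the lemma. \hfill$\square$

\section*{Appendix C\\ Proof of Lemma \ref{lem:KL}}

\emph{Step 1: Bounds for the reference operator.} There is a random variable $G=G(Z)\ge1$, with all moments finite under $\mathbb W$, such that
\begin{equation}
\nrm{\Lambda'f}_*\le G\int|f|\,dx,\qquad \Lambda'f\ge G^{-1}\int f\,dx\quad\text{if }f\ge0 .\label{eq:ker}
\end{equation}
To see this, start $X'$ at $\I$. For $a,a'\in\mathbb{R}^3$, put $O_t=e^{(1-t)\sk a}e^{t\sk{a'}}$ and define $\omega$ by $\dot O=\sk\omega O$. The process $OX'$ starts at $e^{\sk a}$ and is driven by $\omega\,dt+O\,d\beta$. Girsanov's theorem gives
\begin{gather*}
\Lambda'f(e^{\sk a})=\E\bigl[\Xi(a,a')f(e^{\sk{a'}}X_1')\bigr],\\
\Xi(a,a')=L(OX')\exp\Bigl(-\int_0^1\omega^\top O\,d\beta-\tfrac12\int_0^1\nrm\omega^2dt\Bigr).
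\end{gather*}
The integrands in $\log\Xi$ are smooth in $(a,a')$, with derivatives bounded on compact sets. Hence all derivatives of $\Xi$ and $1/\Xi$ have all moments, jointly in $(\beta,Z)$. By the Sobolev embedding, so do their suprema over $\nrm a,\nrm{a'}\le\pi$.

Average the formula over $\nrm{a'}\le\pi$ with $e^{\sk{a'}}$ Haar distributed, and take the result as the version of $\Lambda'$. For fixed $X_1'$, the argument of $f$ is then Haar distributed. The exponential map sends the ball $\nrm a\le\pi$ onto $\SO$ and is a local diffeomorphism near it. Bounding $\Xi$ and its derivatives by their extreme values proves \eqref{eq:ker}. For the lower bound, use $\E\inf\Xi\ge1/\E\sup\Xi^{-1}$.

\emph{Step 2: The two posterior laws stay close.} Let $\Lambda_k,\Lambda_k',G_k$ be computed from the measurement increments on $[k-1,k]$. Let $\pi_k$ be the probability measure proportional to $f\mapsto\Lambda_1\cdots\Lambda_kf(\I)$, and define $\pi_k'$ likewise. We claim that, under the alternative system and uniformly in $T$,
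\begin{equation}
\E|\pi_Tg-\pi'_Tg|^2\le Ch^4\nrm g_*^2 .\label{eq:post}
\end{equation}

Assume $\nrm g_*\le1$. Put $\mathcal H_k=\Lambda'_{k+1}\cdots\Lambda'_T$, with $\mathcal H_T$ the identity, and
\[
u_k=\mathcal H_k1,\qquad v_k=\mathcal H_kg/u_k,\qquad a_k=\pi_k(u_kv_k)/\pi_k(u_k).
\]
Then $a_T=\pi_Tg$ and $a_0=\pi_T'g$. The function $v_k$ is the image of $v_{k+1}$ under a Markov kernel. By \eqref{eq:ker}, this kernel dominates $G_{k+1}^{-2}$ times a fixed probability measure. Hence
\begin{equation}
\osc v_k\le(1-G_{k+1}^{-2})\osc v_{k+1}.\label{eq:osc}
\end{equation}

For $1\le k\le T$, let $\varpi=\pi_{k-1}\Lambda_k$ and $\varpi'=\pi_{k-1}\Lambda_k'$. Since $a_{k-1}=\varpi'(u_kv_k)/\varpi'(u_k)$,
\[
a_k-a_{k-1}=\frac{(\varpi-\varpi')\bigl(u_k(v_k-a_{k-1})\bigr)}{\varpi(u_k)} .
\]
Put $\psi_1=u_k(v_k-v_k(\I))/\inf u_k$ and $\psi_2=u_k\osc v_k/\inf u_k$. These functions depend only on the measurements after time $k$. As $|v_k(\I)-a_{k-1}|\le\osc v_k$,
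\begin{equation}
|a_k-a_{k-1}|\le\frac{|(\varpi-\varpi')\psi_1|+|(\varpi-\varpi')\psi_2|}{\varpi(1)} .\label{eq:tel}
\end{equation}
For $k=T$, both functions have $\nrm\cdot_*\le2$. For $k<T$, the number $v_k(\I)$ lies between the extremes of $v_{k+1}$. Applying \eqref{eq:ker} to $\Lambda'_{k+1}$, and then \eqref{eq:osc}, gives
\[
\nrm{\psi_1}_*,\nrm{\psi_2}_*\le G_{k+1}^2\osc v_{k+1}\le2G_{k+1}^2\prod_{m=k+2}^T(1-G_m^{-2}).
\]

Condition on the whole attitude path. The measurement increments on different unit intervals are then independent. Their densities with respect to $\mathbb W$ have uniformly bounded moments of every order. Thus the conditional moments of $G_m$ are uniformly bounded, and by Jensen's inequality
\[
\E[(1-G_m^{-2})^2\mid X]\le1-1/\E[G_m^2\mid X]\le q
\]
for a constant $q<1$. The quantity $\varpi(1)$ is a mixture of densities $L$. Its negative moments under $\mathbb W$ are therefore uniformly bounded, again by Jensen's inequality.

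Square \eqref{eq:tel} and integrate first over the measurements on interval $k$. H\"older's inequality and Lemma \ref{lem:unit} bound the result by $Ch^4(\nrm{\psi_1}_*^2+\nrm{\psi_2}_*^2)$. Integration over the other intervals gives $\nrm{a_k-a_{k-1}}_2\le Ch^2q^{(T-k)/2}$. Summing over $k$ proves \eqref{eq:post}.

\emph{Step 3: Relative entropy.} Given the measurements up to time $k$, those on the next unit interval have densities $p=\pi_k\Lambda1$ and $p'=\pi_k'\Lambda'1$ under the two systems. Their relative entropy is at most $\int(p-p')^2/p'\,d\mathbb W$. By \eqref{eq:ker}, $p'\ge1/G$ and $\nrm{\Lambda'1}_*\le G$. Write
\[
p-p'=\pi_k(\Lambda-\Lambda')1+(\pi_k-\pi_k')\Lambda'1 .
\]
Apply Lemma \ref{lem:unit} and H\"older's inequality to the first term. Apply \eqref{eq:post} to the second, with the new measurement held fixed. The expected conditional relative entropy is then at most $Ch^4$. The chain rule over $T$ intervals completes the proof. \hfill$\square$

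\end{document}
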